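\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{times}
\usepackage{cite}
\allowdisplaybreaks[2]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\LARGE \bf
A Short Proof of the Guarantees for\\ Residuals-based Offline Reinforcement Learning
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Residuals-based offline reinforcement learning (RL) plans in a simulator made of a fitted transition function and its regression residuals. Zhu and Yu showed that the optimal Q-function of this simulator is consistent and obeys a finite sample bound. Their proof passes through the Lipschitz continuity of two fixed points. In this paper, we deduce both theorems from one scalar recursion, obtained by comparing two Q-functions at nearby states. The argument needs no continuity of any value function, no value iteration, and no optimal transport. It applies to every finite Lipschitz constant $L_f$ of the dynamics, as the theorems are stated, whereas the original proof needs $\gamma L_f<1$ for the discount factor $\gamma$. In that range, nothing is lost in the constants. An example shows that the underlying inequality is sharp.
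\end{abstract}

\section{INTRODUCTION}
When experiments on a system are costly or unsafe, a controller has to be learned from logged transitions. This is the task of offline reinforcement learning (RL) \cite{levine}. Zhu and Yu \cite{zhuyu} approach it by fitting a regression model to the transitions and using its residuals as noise, which extends the empirical residuals-based sample average approximation of \cite{kannan} to Markov decision processes (MDPs). Their main results say that the resulting Q-function converges uniformly in probability to the optimal one \cite[Thm.~2]{zhuyu}, and that the error satisfies a tail bound at every sample size \cite[Thm.~3]{zhuyu}.

The usual route to such results has two stages. First, one proves that a value function is Lipschitz continuous \cite{hinderer}. Second, one multiplies its Lipschitz constant by the model error. See \cite[Thm.~2.4]{zhou} for a general bound of this kind, and \cite[Sec.~4]{zhou} for earlier work in which both the dynamics and the noise are learned. In \cite{zhuyu}, the first stage is carried out twice by induction along value iteration, once with Kantorovich--Rubinstein duality. The second stage takes a three-term decomposition for one theorem and two lemmas for the other. The first stage also needs the discount factor times the Lipschitz constant of the dynamics to be below one. This condition appears in \cite[Props.~1 and~2]{zhuyu}, but not in the theorems that rely on them. It could be avoided by proving H\"older continuity instead, along the lines of \cite{bernstein,maran,harder,wang}, but both stages would remain.

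In this paper, we remove the first stage. We consider the largest gap between the learned Q-function at one state and a reference function at another state within distance $r$. One Bellman step bounds this gap in terms of the same gap at a new radius. Summing the recursion gives a deterministic inequality, and the two theorems correspond to two choices of the reference function.

The ingredients have precedents. Comparing two solutions at different points is the doubling of variables used for viscosity solutions \cite{crandall}. It also underlies bisimulation metrics \cite{ferns}, in particular those between two finite MDPs \cite[Thm.~3.3]{tao}. Our radii are the multi-step prediction errors of Asadi, Misra, and Littman \cite[Thms.~1 and~2]{asadi}, who sum them to bound the value error for a single action, under the condition on the discount factor mentioned above. Harder and Peitz \cite{harder} cap the terms of such a sum to study the continuity of the value of a fixed policy. Our contribution is to combine these ideas in a recursion on the fixed points themselves, which proves the theorems of \cite{zhuyu} as stated.

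Section~\ref{sec:pre} recalls the model. Section~\ref{sec:main} proves the inequality and derives both theorems. Section~\ref{sec:sharp}, on which the proofs do not depend, compares the constants with those of \cite{zhuyu} and gives a case of equality.

\section{PRELIMINARIES}\label{sec:pre}
\subsection{Infinite-horizon Discounted MDPs}
The setting is that of \cite{zhuyu}. The state space $\mathcal S$ is a closed convex subset of a Euclidean space, so the orthogonal projection $\Pi_{\mathcal S}$ is nonexpansive. The action space is $\mathcal A$, the cost is $c(s,a)$, and the discount factor is $\gamma\in[0,1)$. The next state is $f^\star(s,a)+\epsilon\in\mathcal S$, where $f^\star$ is unknown and the law of the noise $\epsilon$ does not depend on $(s,a)$. This law need not have a density. The optimal Q-function $Q^\star$ is the bounded solution of the Bellman equation \cite{puterman}
\begin{align}\label{eq:bellman}
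Q^\star(s,a)=c(s,a)+\gamma\,\mathbb E_\epsilon\bigl[V^\star(f^\star(s,a)+\epsilon)\bigr],
\end{align}
where $V^\star(s):=\inf_{a}Q^\star(s,a)$. As in \cite{zhuyu}, all Q-functions are bounded, and $\|\cdot\|_\infty$ is the supremum norm. By \eqref{eq:bellman}, $c$ is then bounded as well, and we put
\[
B:=\sup c-\inf c<\infty .
\]
We write infima over actions so that attainment plays no role. For bounded $g,h:\mathcal A\to\mathbb R$, we have
\begin{align}\label{eq:inf}
\bigl|\inf_a g(a)-\inf_a h(a)\bigr|\le \sup_a|g(a)-h(a)|.
\end{align}

\subsection{Empirical Residuals}
The data contain $N$ transitions $(s^{(i)},a^{(i)},s'^{(i)})$, and $\hat f_N$ is any estimate of $f^\star$. The true and empirical residuals are
\begin{align*}
\epsilon^{(i)}&:=s'^{(i)}-f^\star(s^{(i)},a^{(i)}),\\
\hat\epsilon_N^{(i)}&:=s'^{(i)}-\hat f_N(s^{(i)},a^{(i)}).
\end{align*}
As in \cite{zhuyu}, the points $f^\star(s,a)+\epsilon^{(i)}$ belong to $\mathcal S$. Denote the uniform regression error by
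\[
\Delta_N:=\sup_{s,a}\|\hat f_N(s,a)-f^\star(s,a)\|.
\]
Subtracting the two residuals gives
\begin{align}\label{eq:res}
\|\hat\epsilon_N^{(i)}-\epsilon^{(i)}\|\le\Delta_N,\qquad i=1,\dots,N.
\end{align}
If a supremum is not measurable in the data, $\mathbb P$ may be read as outer probability, since we use only its monotonicity and the union bound.

\section{RESIDUALS-BASED OFFLINE RL}\label{sec:main}
We prove the deterministic inequality in Section~\ref{sec:operator} and bring in the statistical assumptions in Section~\ref{sec:guarantees}.

\subsection{Residuals-based Bellman Optimality Operator}\label{sec:operator}
The \textbf{residuals-based} and \textbf{full-information} operators of \cite{zhuyu} are, respectively,
\begin{align*}
&(\hat T_NQ)(s,a):=c(s,a)\\
&\qquad+\frac{\gamma}{N}\sum_{i=1}^N\inf_{a'}Q\bigl(\Pi_{\mathcal S}(\hat f_N(s,a)+\hat\epsilon_N^{(i)}),a'\bigr),\\
&(T_N^\star Q)(s,a):=c(s,a)\\
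&\qquad+\frac{\gamma}{N}\sum_{i=1}^N\inf_{a'}Q\bigl(f^\star(s,a)+\epsilon^{(i)},a'\bigr).
\end{align*}
By \eqref{eq:inf}, both are $\gamma$-contractions on the bounded functions on $\mathcal S\times\mathcal A$. Hence they have unique bounded fixed points, $\hat Q_N$ and $Q_N^\star$. We use Assumptions~1 and~2 of \cite{zhuyu}.

\begin{assumption}\label{ass:c}
There is $L_c<\infty$ such that $|c(x,a)-c(y,a)|\le L_c\|x-y\|$ for all $x,y\in\mathcal S$ and $a\in\mathcal A$.
\end{assumption}

\begin{assumption}\label{ass:f}
There is $L_f<\infty$ such that $\|f^\star(x,a)-f^\star(y,a)\|\le L_f\|x-y\|$ for all $x,y\in\mathcal S$ and $a\in\mathcal A$.
\end{assumption}

For $\delta>0$, define radii by $r_0:=0$ and $r_{k+1}:=L_fr_k+2\delta$, and let
\begin{align}\label{eq:phi}
\Phi(\delta):=\sum_{k=0}^\infty\gamma^k\min\{L_cr_k,B\}.
\end{align}
Each $r_k$ is a fixed multiple of $\delta$, and the $k$-th term is at most $\gamma^kB$. Thus $\Phi(\delta)\to0$ as $\delta\downarrow0$, by dominated convergence.

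\begin{lemma}[Comparison inequality]\label{lem:main}
Under Assumptions~\ref{ass:c} and~\ref{ass:f}, if $\Delta_N\le\delta$, then every bounded function $Q$ on $\mathcal S\times\mathcal A$ satisfies
\begin{align}\label{eq:main}
\|\hat Q_N-Q\|_\infty\le\Phi(\delta)+\frac{\|T_N^\star Q-Q\|_\infty}{1-\gamma}.
\end{align}
\end{lemma}

\begin{proof}
Put $u:=\|T_N^\star Q-Q\|_\infty$ and
\[
\omega_k:=\sup_{a\in\mathcal A}\ \sup_{\|x-y\|\le r_k}|\hat Q_N(x,a)-Q(y,a)|,
\]
where $x,y$ range over $\mathcal S$. Then $\omega_0=\|\hat Q_N-Q\|_\infty$, and $\omega_k\le\|\hat Q_N\|_\infty+\|Q\|_\infty$ for all $k$.

Fix an action $a$ and states with $\|x-y\|\le r_k$. Pair their successors that come from the same data point:
\[
x_i:=\Pi_{\mathcal S}(\hat f_N(x,a)+\hat\epsilon_N^{(i)}),\quad y_i:=f^\star(y,a)+\epsilon^{(i)}.
\]
The projection is nonexpansive and fixes $y_i$, so Assumption~\ref{ass:f} and \eqref{eq:res} give
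\begin{align}
\|x_i-y_i\|&\le\|\hat f_N(x,a)-f^\star(y,a)\|+\|\hat\epsilon_N^{(i)}-\epsilon^{(i)}\|\nonumber\\
&\le(\delta+L_fr_k)+\delta=r_{k+1}.\label{eq:step}
\end{align}
Therefore,
\begin{align*}
&|\hat Q_N(x,a)-Q(y,a)|\\
&\overset{(a)}{\le}u+|(\hat T_N\hat Q_N)(x,a)-(T_N^\star Q)(y,a)|\\
&\overset{(b)}{\le}u+|c(x,a)-c(y,a)|\\
&\qquad+\frac\gamma N\sum_{i=1}^N\sup_{a'}|\hat Q_N(x_i,a')-Q(y_i,a')|\\
&\overset{(c)}{\le}u+\min\{L_cr_k,B\}+\gamma\omega_{k+1},
\end{align*}
where $(a)$ uses $\hat Q_N=\hat T_N\hat Q_N$, $(b)$ uses \eqref{eq:inf}, and $(c)$ uses Assumption~\ref{ass:c}, the definition of $B$, and \eqref{eq:step}. Since $x,y,a$ were arbitrary,
\[
\omega_k-\gamma\omega_{k+1}\le u+\min\{L_cr_k,B\}.
\]
Multiply by $\gamma^k$ and sum over $k\ge0$. The left side telescopes to $\omega_0$ because $\gamma^k\omega_k\to0$, and we obtain \eqref{eq:main}.
\end{proof}

\subsection{Consistency and Finite Sample Guarantees}\label{sec:guarantees}
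For each tolerance $\eta>0$, fix $\delta_\eta>0$ with
\begin{align}\label{eq:delta}
\Phi(\delta_\eta)\le\eta/2.
\end{align}
This number depends only on $\eta,\gamma,L_c,L_f$, and $B$. For consistency, we need the first part of Assumption~4 of \cite{zhuyu} and its Assumption~5.

\begin{assumption}\label{ass:reg}
$\Delta_N\xrightarrow{p}0$ as $N\to\infty$.
\end{assumption}

\begin{assumption}\label{ass:lln}
$U_N\xrightarrow{p}0$ as $N\to\infty$, where
\begin{align*}
U_N:=\sup_{s,a}\Bigl|&\frac1N\sum_{i=1}^NV^\star(f^\star(s,a)+\epsilon^{(i)})\\
&-\mathbb E_\epsilon\bigl[V^\star(f^\star(s,a)+\epsilon)\bigr]\Bigr|.
\end{align*}
\end{assumption}

\begin{theorem}[Consistency; Theorem 2 of \cite{zhuyu}]\label{thm:cons}
Under Assumptions~\ref{ass:c}--\ref{ass:lln}, $\|\hat Q_N-Q^\star\|_\infty\xrightarrow{p}0$ as $N\to\infty$.
\end{theorem}

\begin{proof}
By \eqref{eq:bellman}, $\|T_N^\star Q^\star-Q^\star\|_\infty=\gamma U_N$. For every $\eta>0$, Lemma~\ref{lem:main} with $Q=Q^\star$ and $\delta=\delta_\eta$ therefore gives
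\begin{align*}
&\mathbb P\{\|\hat Q_N-Q^\star\|_\infty>\eta\}\\
&\quad\le\mathbb P\{\Delta_N>\delta_\eta\}+\mathbb P\{\gamma U_N>(1-\gamma)\eta/2\}.
\end{align*}
Both terms tend to zero by Assumptions~\ref{ass:reg} and~\ref{ass:lln}.
\end{proof}

For the finite sample guarantee, we need Assumption~6 of \cite{zhuyu} and the first part of its Assumption~7.

\begin{assumption}\label{ass:full}
For each $\eta>0$, there are $A(\eta),\alpha(\eta)>0$ such that, for all $N$,
\[
\mathbb P\{\|Q_N^\star-Q^\star\|_\infty>\eta\}\le A(\eta)e^{-N\alpha(\eta)}.
\]
\end{assumption}

\begin{assumption}\label{ass:tail}
For each $\eta>0$, there are $A_f(\eta)>0$ and $\alpha_f(N,\eta)>0$, with $\alpha_f(N,\eta)\to\infty$ as $N\to\infty$, such that, for all $N$,
\[
\mathbb P\{\Delta_N>\eta\}\le A_f(\eta)e^{-\alpha_f(N,\eta)}.
\]
\end{assumption}

\begin{theorem}[Finite sample guarantee; Theorem 3 of \cite{zhuyu}]\label{thm:finite}
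Under Assumptions~\ref{ass:c}, \ref{ass:f}, \ref{ass:full}, and~\ref{ass:tail}, for all $\eta>0$ and $N\in\mathbb N$,
\[
\mathbb P\{\|\hat Q_N-Q^\star\|_\infty>\eta\}\le\Gamma(\eta)e^{-\kappa(N,\eta)},
\]
where the constants
\begin{align*}
\Gamma(\eta)&:=A_f(\delta_\eta)+A(\eta/2),\\
\kappa(N,\eta)&:=\min\{\alpha_f(N,\delta_\eta),\,N\alpha(\eta/2)\}
\end{align*}
are positive, and $\kappa(N,\eta)\to\infty$ as $N\to\infty$.
\end{theorem}

\begin{proof}
Since $T_N^\star Q_N^\star=Q_N^\star$, Lemma~\ref{lem:main} with $Q=Q_N^\star$ shows that $\|\hat Q_N-Q_N^\star\|_\infty\le\eta/2$ whenever $\Delta_N\le\delta_\eta$. Hence
\begin{align}
&\mathbb P\{\|\hat Q_N-Q^\star\|_\infty>\eta\}\nonumber\\
&\le\mathbb P\{\Delta_N>\delta_\eta\}+\mathbb P\{\|Q_N^\star-Q^\star\|_\infty>\eta/2\}\nonumber\\
&\overset{(a)}{\le}A_f(\delta_\eta)e^{-\alpha_f(N,\delta_\eta)}+A(\eta/2)e^{-N\alpha(\eta/2)},\label{eq:tail}
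\end{align}
where $(a)$ uses Assumptions~\ref{ass:full} and~\ref{ass:tail}. The last line is at most $\Gamma(\eta)e^{-\kappa(N,\eta)}$, and $\kappa(N,\eta)\to\infty$ because $\delta_\eta$ does not depend on $N$.
\end{proof}

\begin{corollary}[Value functions; Corollaries 1 and 2 of \cite{zhuyu}]
Let $\hat V_N(s):=\inf_a\hat Q_N(s,a)$. Both theorems remain true with $\|\hat V_N-V^\star\|_\infty$ in place of $\|\hat Q_N-Q^\star\|_\infty$.
\end{corollary}

\begin{proof}
By \eqref{eq:inf}, the first norm is at most the second.
\end{proof}

We have not used the Wasserstein condition in Assumption~3 of \cite{zhuyu}, or the in-sample parts of its Assumptions~4 and~7. These hypotheses are redundant. The former follows from Assumption~\ref{ass:f} by giving two transitions the same noise, and the latter follow from the uniform parts because the mean in-sample error is at most $\Delta_N$.

\section{SHARPNESS OF THE BOUNDS}\label{sec:sharp}
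\subsection{Comparison of Constants}
Suppose $\gamma L_f<1$. Since $r_k=2\delta\sum_{j<k}L_f^j$, dropping the cap $B$ in \eqref{eq:phi} and exchanging the sums yields
\[
\Phi(\delta)\le\frac{2\gamma L_c\,\delta}{(1-\gamma)(1-\gamma L_f)}.
\]
Apart from the trivial case $\gamma L_c=0$, in which $\Phi\equiv0$, we may thus satisfy \eqref{eq:delta} with
\[
\delta_\eta=\frac{(1-\gamma)(1-\gamma L_f)}{4\gamma L_c}\,\eta .
\]
The same regression tolerance results from tracing the constants through Lemmas~1 and~2 and Theorem~3 of \cite{zhuyu}. With this choice, \eqref{eq:tail} consists of two of the three exponential terms in that proof. The term for the in-sample error is absent.

\subsection{A Case of Equality}
Let $\gamma\in[0,1)$, $L_f\ge0$, and $L_c,B,\delta>0$ be arbitrary. Take $\mathcal S=\mathbb R$, a single action (omitted from the notation), zero noise, and
\[
f^\star(s)=L_fs,\qquad c(s)=\min\{L_c|s|,B\}.
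\]
Let every logged transition start at $-1$, and let $\hat f_N=f^\star+\delta g$ with $g(s)=\max\{-1,\min\{1,1+2s\}\}$. Then $\Delta_N=\delta$, and every empirical residual equals $\delta$. On $[0,\infty)$, the simulator moves from $s$ to $L_fs+2\delta$, so its trajectory from $0$ is $r_0,r_1,\dots$, while the true system stays at $0$. Consequently,
\[
\hat Q_N(0)-Q^\star(0)=\Phi(\delta),
\]
and \eqref{eq:main} is an equality for $Q=Q^\star=Q_N^\star$. If the estimate is required to fit the data exactly, replace $g$ by $\max\{g,0\}$. The error at $0$ is then $\Phi(\delta/2)\ge\Phi(\delta)/2$.

When $\gamma L_f\ge1$, monotone convergence gives, as $s\downarrow0$,
\[
\frac{Q^\star(s)-Q^\star(0)}{s}=\sum_{k=0}^\infty\gamma^k\min\Bigl\{L_cL_f^k,\frac Bs\Bigr\}\to\infty .
\]
Thus, for general noise laws, Assumptions~\ref{ass:c} and~\ref{ass:f} do not make $Q^\star$ or $Q_N^\star$ Lipschitz continuous. In the same way, $\Phi(\delta)/\delta\to\infty$ as $\delta\downarrow0$, so they do not imply an error bound that is linear in $\Delta_N$.

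\section{CONCLUSIONS}
We derived the consistency and finite sample theorems of Zhu and Yu from one telescoping recursion. Because the two Q-functions are compared at different states, the model error only changes the distance between those states, and neither function has to be continuous. This shortens the proof and covers the case $\gamma L_f\ge1$, which the original statements include but the original argument does not reach.

\begin{thebibliography}{99}

\bibitem{levine}
S.~Levine, A.~Kumar, G.~Tucker, and J.~Fu, ``Offline reinforcement learning: Tutorial, review, and perspectives on open problems,'' arXiv:2005.01643, 2020.

\bibitem{zhuyu}
Q.~Zhu and X.~Yu, ``Residuals-based offline reinforcement learning,'' arXiv:2604.01378, 2026.

\bibitem{kannan}
R.~Kannan, G.~Bayraksan, and J.~R. Luedtke, ``Technical note: Data-driven sample average approximation with covariate information,'' \emph{Operations Research}, 2025, doi:10.1287/opre.2020.0533.

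\bibitem{hinderer}
K.~Hinderer, ``Lipschitz continuity of value functions in Markovian decision processes,'' \emph{Mathematical Methods of Operations Research}, vol.~62, pp.~3--22, 2005.

\bibitem{zhou}
Y.~Zhou, Y.~Song, and S.~Y\"uksel, ``Robustness to model approximation, model learning from data, and sample complexity in Wasserstein regular MDPs,'' arXiv:2410.14116, 2024.

\bibitem{bernstein}
A.~Bernstein and N.~Shimkin, ``Adaptive-resolution reinforcement learning with polynomial exploration in deterministic domains,'' \emph{Machine Learning}, vol.~81, no.~3, pp.~359--397, 2010.

\bibitem{maran}
D.~Maran, A.~M. Metelli, and M.~Restelli, ``Tight performance guarantees of imitator policies with continuous actions,'' arXiv:2212.03922, 2022.

\bibitem{harder}
H.~Harder and S.~Peitz, ``On the continuity and smoothness of the value function in reinforcement learning and optimal control,'' arXiv:2403.14432, 2024.

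\bibitem{wang}
S.~Wang, J.~Blanchet, and P.~Glynn, ``Fast convergence of policy regret in learning stochastic optimal control,'' arXiv:2605.26361, 2026.

\bibitem{crandall}
M.~G. Crandall and P.-L. Lions, ``Viscosity solutions of Hamilton--Jacobi equations,'' \emph{Transactions of the American Mathematical Society}, vol.~277, pp.~1--42, 1983.

\bibitem{ferns}
N.~Ferns, P.~Panangaden, and D.~Precup, ``Metrics for finite Markov decision processes,'' in \emph{Conference on Uncertainty in Artificial Intelligence}, 2004.

\bibitem{tao}
Z.~Tao, W.~Xu, and X.~You, ``A generalized bisimulation metric of state similarity between Markov decision processes: From theoretical propositions to applications,'' in \emph{Advances in Neural Information Processing Systems}, 2025, arXiv:2509.18714.

\bibitem{asadi}
K.~Asadi, D.~Misra, and M.~L. Littman, ``Lipschitz continuity in model-based reinforcement learning,'' in \emph{International Conference on Machine Learning}, 2018, arXiv:1804.07193.

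\bibitem{puterman}
M.~L. Puterman, \emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}. Wiley, 1994.

\end{thebibliography}

\end{document}
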